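\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{openproblem}[theorem]{Open Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\gfix}{g^{\mathrm{fix}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Least-Eigenvector Rounding for Quantized Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Product-aware rounding chooses up/down decisions so that their errors cancel in a matrix product. For a block of rank $r$ and largest row norm $R$, Sao, Miniskar, Valero-Lara, Teranishi, and Seal obtain squared error at most $\OPT+rR^2/4$ in deterministic polynomial time. We strengthen this guarantee in two ways and show that its leading constant is optimal.

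First, a deterministic walk along least eigenvectors replaces $rR^2$ by a sum $\beta$ of least eigenvalues of nested Gram matrices. The new penalty never exceeds the rank penalty, or the Gram--Schmidt walk's guarantee under any preconditioner, and it can be smaller than both by an unbounded factor. If the rank penalty is $\kappa$ times the hereditary-discrepancy lower bound, the new penalty is at most $1+\ln\kappa$ times that bound. Second, for $k=O(\sqrt r)$ with a small implied constant, we reach $\OPT+(r-k)R^2/4$ in $2^{O(k)}$ times polynomial time. This leads to a polynomial-time penalty strictly below $rR^2/4$ at every rank. Finally, for each $\varepsilon>0$ it is NP-hard to distinguish $\OPT=0$ from $\OPT\ge(1-\varepsilon)rR^2/4$.
\end{abstract}

\section{Introduction}

Rank can greatly overstate the difficulty of rounding a matrix product. Take five activations halfway between integers, and let activation $j$ multiply the weight row $(10,e_j)\in\R^6$, where $e_j$ is a standard basis vector of $\R^5$. These rows are linearly independent and have squared norm $101$. Charging a quarter of a squared row norm to each independent direction gives $505/4$. Yet rounding one activation up and another down removes two decisions at a cost of only $1/2$. Just one decision has to pay for the large shared coordinate, and the best squared error is $105/4$.

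The first of these numbers is the certificate of Sao et al.\ \cite[Theorem~3.3]{sao}. They solve a continuous relaxation, move in the null space of the block until at most $r$ decisions are fractional, and finish by conditional expectations. The resulting squared error is at most
\begin{equation}\label{eq:source}
  \OPT+\tfrac14rR^2,
\end{equation}
where $\OPT$ is the best admissible error. Two questions remain. Can an algorithm use directions that are nearly null? And can it beat $rR^2/4$ on every block, although this is the worst-case gap of the relaxation?

Our first construction always moves along a least eigenvector of the Gram matrix of the undecided rows. It chooses between the two ways of moving by adding a penalty for fractional values, weighted by the current least eigenvalue. This weight can only rise as decisions are fixed. Consequently each decision costs a quarter of the least eigenvalue at the moment it is fixed. In the example, the total is exactly $105/4$.

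Our second construction starts from the cases where this walk saves almost nothing. The undecided rows must then be nearly orthonormal. A bounded amount of branching either shows that $\OPT$ is large or leads to a better rounding. The saving is of lower order, and a reduction from \textsc{Label Cover} shows that no polynomial-time algorithm can always save a constant fraction unless $\mathrm P=\mathrm{NP}$.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Dynamic rounding.} A deterministic polynomial-time algorithm has penalty $\beta(V)/4$, up to any prescribed tolerance (Theorem~\ref{thm:main}). Here $\beta(V)\le\sum_m\min\{\sigma_m^2,R^2\}\le rR^2$, where the $\sigma_m$ are the singular values of the block $V$. Proposition~\ref{prop:compare} shows that this certificate also implies the Euclidean guarantees of the Gram--Schmidt walk \cite{hssz} and of Larsen's algorithm \cite{larsen}. On some blocks it beats all three earlier guarantees at once by an unbounded factor.
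\item \textbf{Rounding below the relaxation gap.} The worst-case penalty drops to $(r-k)R^2/4$ at a cost of $2^{O(k)}$ in time (Theorem~\ref{thm:below}). In polynomial time, $k$ can be any fixed multiple of $\log r$ (Corollary~\ref{cor:log}).
\item \textbf{Static rounding.} The head--tail estimate of \cite[Remark~A.2]{sao} holds deterministically, with smaller head constant and without its tail hypothesis (Corollary~\ref{cor:static}).
\item \textbf{Complexity.} Unless $\mathrm P=\mathrm{NP}$, the coefficient $1/4$ cannot be lowered in \eqref{eq:source} or in Theorem~\ref{thm:main}, even when $\OPT=0$ (Theorem~\ref{thm:hard}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:setting} sets up the problem. Sections~\ref{sec:walk} and~\ref{sec:below} give the two algorithms, Section~\ref{sec:static} the static consequence, and Section~\ref{sec:hard} the lower bound. Earlier work is compared in Section~\ref{sec:related}, and Section~\ref{sec:open} lists what remains open. Appendix~\ref{app:details} covers the arithmetic.

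\section{Fixed-grid setting}\label{sec:setting}

We work in the model of \cite{sao}, where the grid is given and only the up/down decisions are free. After stating the objective, we record the one-dimensional inequality behind every rounding step in this paper.

\subsection{The binary objective and its relaxation}

Let $U$ index the $n$ activations that lie strictly between two grid levels. Activation $j$ sits a fraction $\theta_j\in(0,1)$ of the way up its gap, and $v_j\in\R^p$ is its weight row multiplied by that gap. Clipped activations contribute a fixed output error $\gfix$. If $V$ has rows $v_j^\top$, the squared product error and its optimum are
\[
  \cL(z)=\norm{\gfix+V^\top(z-\theta)}^2,
  \qquad
  \OPT=\min_{\chi\in\{0,1\}^n}\cL(\chi).
\]
Unmarked norms are Euclidean. We assume $V\ne0$, and running times refer to rational input in the Turing model.

Let $x^0$ minimize $\cL$ over $[0,1]^n$. Convex quadratic programs can be solved exactly in polynomial time \cite{ktk}. Put $g^0=\gfix+V^\top(x^0-\theta)$ and $\cL_0=\cL(x^0)\le\OPT$. First-order optimality gives
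\begin{equation}\label{eq:kkt}
  \cL(z)\ge\cL_0+\norm{V^\top(z-x^0)}^2\ \text{ on }[0,1]^n,
  \qquad
  \ip{g^0}{v_j}=0\ \text{ if }0<x^0_j<1.
\end{equation}

\paragraph{Running example.}
We keep the block from the introduction: $n=5$, $v_j=(10,e_j)$, $\theta=\frac12\mathbf1$, and $\gfix=0$. Its Gram matrix is $100\,\mathbf1\mathbf1^\top+\Id$, and $x^0=\theta$.

\subsection{Moving to the end of a segment}

The \emph{curvature} of a quadratic function $Q$ along $h$ is the coefficient of $t^2$ in $Q(z+th)$. For $\cL$ it is $\norm{V^\top h}^2$.

\begin{lemma}[Endpoint choice]\label{lem:chord}
If $Q$ has curvature $c$ along $h$ and $a,b>0$, then
\[
  \min\{Q(z-ah),\,Q(z+bh)\}\le Q(z)+c\,ab.
\]
\end{lemma}
\begin{proof}
The mean-zero random variable $t\in\{-a,b\}$ has variance $ab$, so $\E\,Q(z+th)=Q(z)+c\,ab$.
\end{proof}

We measure the distance from being binary by
\[
  \Phi_J(z)=\sum_{j\in J}z_j(1-z_j),\qquad \Phi=\Phi_U.
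\]
Applying Lemma~\ref{lem:chord} to $\cL$ in one fractional coordinate at a time gives the conditional-expectation completion of \cite{sao}. It returns a binary $\chi$ with
\begin{equation}\label{eq:ce}
  \cL(\chi)\le\cL(z)+R^2\,\Phi(z).
\end{equation}

\subsection{Notation}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$n,\ r,\ R$ & Number of rows, rank, and largest row norm of $V$\\
$\sigma_m,\ \nu_m$ & The $m$th largest singular value and row norm of $V$\\
$V_J,\ G_J$ & The rows indexed by $J$, and their Gram matrix $V_JV_J^\top$\\
$\lambda(J)$ & The least eigenvalue of $G_J$\\
$F_J$ & The operator $\sum_{j\in J}v_jv_j^\top$ on the row span of $V$\\
$\norm{\cdot}_F,\ \norm{\cdot}_*$ & Frobenius norm and sum of singular values\\
\bottomrule
\end{tabular}
\end{center}

\section{Dynamic least-eigenvector rounding}\label{sec:walk}

When the undecided rows have no linear dependence, some direction still changes the product least. We follow that direction until a decision is fixed, and account for the cost by a single telescoping sum.

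\subsection{The chain certificate}

A \emph{chain} of a set $S\subseteq U$ is a sequence $J_1\subset\dots\subset J_{|S|}=S$ with $|J_m|=m$. Define
\begin{equation}\label{eq:beta}
  \beta(V)=\max_{\text{chains of }U}\ \sum_{m=1}^n\lambda(J_m).
\end{equation}
The variational description of the least eigenvalue gives
\begin{equation}\label{eq:mono}
  0\le\lambda(J')\le\lambda(J)\le R^2\ \text{ for }\emptyset\ne J\subseteq J',
  \qquad \lambda(J)=0\ \text{ for }|J|>r.
\end{equation}
Hence $\beta(V)\le rR^2$. Equality forces $G_{J_r}=R^2\Id$, so it requires $r$ mutually orthogonal rows of norm $R$. Any chain of a subset extends to a chain of $U$, so deleting rows cannot increase $\beta$.

In the running example, $\lambda(J)=101$ for singletons and $\lambda(J)=1$ for larger sets. Thus $\beta(V)=105$.

\subsection{A deterministic walk}

Start from any $z^1\in[0,1]^n$. At step $t$, let $S_t$ be the set of fractional coordinates of $z^t$, and stop if it is empty. Otherwise:
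\begin{enumerate}
\item Set $\mu_t=\lambda(S_t)$. Let $h$ be a corresponding eigenvector of $G_{S_t}$, extended by zeros.
\item The line through $z^t$ in direction $h$ meets the cube in a segment. Let $z^{t+1}$ be the endpoint with the smaller value of $\cL+\mu_t\Phi$.
\end{enumerate}
Each step fixes a coordinate, so there are at most $n$ steps. Listing the coordinates from last fixed to first fixed, with ties broken arbitrarily, defines a chain of $S_1$. We call it the \emph{chain of the walk}.

\begin{lemma}[Cost of the walk]\label{lem:walk}
The output $\chi$ and the chain $(J_m)$ of the walk satisfy
\[
  \cL(\chi)\le\cL(z^1)+\frac14\sum_{m=1}^{|S_1|}\lambda(J_m).
\]
\end{lemma}
\begin{proof}
Suppose there are $T$ steps. Write $\Phi^t=\Phi(z^t)$ and $\mu_0=0$, and note that $\Phi^{T+1}=0$ and $S_{T+1}=\emptyset$. The curvature of $\cL+\mu_t\Phi$ along $h$ is $\norm{V^\top h}^2-\mu_t\norm h^2=0$. By Lemma~\ref{lem:chord},
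\[
  \cL(z^{t+1})-\cL(z^t)\le\mu_t(\Phi^t-\Phi^{t+1}).
\]
We have $\mu_t\ge\mu_{t-1}$ by \eqref{eq:mono}, and $\Phi^t\le|S_t|/4$. Summing by parts twice gives
\begin{equation}\label{eq:abel}
  \cL(\chi)-\cL(z^1)
  \le\sum_{t=1}^T(\mu_t-\mu_{t-1})\Phi^t
  \le\frac14\sum_{t=1}^T(\mu_t-\mu_{t-1})|S_t|
  =\frac14\sum_{t=1}^T\mu_t\bigl(|S_t|-|S_{t+1}|\bigr).
\end{equation}
If $|S_{t+1}|<m\le|S_t|$, then $J_m\subseteq S_t$, and so $\mu_t\le\lambda(J_m)$. The claim follows.
\end{proof}

In the running example, the walk may use $e_1-e_2$, then $e_3-e_4$, then $e_5$. The loss rises by $1/2$, $1/2$, and $101/4$.

The walk never has to compute the maximum in \eqref{eq:beta}. Its eigenvectors may be irrational, and Appendix~\ref{app:details} replaces them by rational vectors. That version adds a prescribed tolerance $\tau$ to Lemma~\ref{lem:walk}, and its total cost is still at most $rR^2/4$.

\begin{theorem}[Dynamic chain approximation]\label{thm:main}
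For every $\tau\in(0,1)$, a deterministic algorithm running in time polynomial in the input size and $\log(1/\tau)$ returns $\chi\in\{0,1\}^n$ with
\[
  \cL(\chi)-\OPT\ \le\ \cL(\chi)-\cL_0\ \le\ \min\Bigl\{\tfrac14\beta(V)+\tau,\ \tfrac14rR^2\Bigr\}.
\]
With exact eigenvectors the bound holds for $\tau=0$.
\end{theorem}
\begin{proof}
Start the walk at $x^0$ and apply Lemma~\ref{lem:walk}. Its chain extends to a chain of $U$ with nonnegative terms, and $\cL_0\le\OPT$.
\end{proof}

\subsection{Comparing the certificate with earlier guarantees}\label{sec:compare}

A natural lower bound for any certificate is the squared hereditary Euclidean discrepancy \cite{lsv,larsen}, scaled here as
\[
  \Gamma(V)=\max_{J\subseteq U}\ \min_{\chi\in\{0,1\}^J}\norm{V_J^\top(\chi-\tfrac12\mathbf1)}^2 .
\]
For an input with midpoints on $J$ and grid values elsewhere, the relaxed loss is zero and the optimum is the inner minimum. So any bound on $\cL(\chi)-\cL_0$ that holds for all inputs to the block is at least $\Gamma(V)$, whatever the running time.

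\begin{proposition}[Three bounds on the certificate]\label{prop:compare}
Write $\Gamma=\Gamma(V)$.
\begin{enumerate}
\item[(i)] $\beta(V)\le\sum_{m=1}^r\min\{\sigma_m^2,\nu_m^2\}\le\min\{rR^2,\norm V_F^2\}$.
\item[(ii)] $\beta(V)\le\tr\Sigma$ for every matrix $\Sigma$ with $v_jv_j^\top\preceq\Sigma$ for all $j$.
\item[(iii)] $\displaystyle\Gamma\le\frac{\beta(V)}4\le\Gamma\Bigl(1+\ln\frac{rR^2}{4\Gamma}\Bigr)\le\Gamma\,(1+\ln r)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a chain attaining $\beta(V)$.

(i) Cauchy interlacing gives $\lambda(J_m)\le\sigma_m^2$. Also $\lambda(J_m)$ is at most the smallest diagonal entry of $G_{J_m}$, which is at most $\nu_m^2$.

(ii) Let $v$ be the row added to the chain at position $m$, and let $w_m$ be its component orthogonal to the earlier rows. Then $w_m=V^\top h$ for some $h$ supported on $J_m$ with one entry equal to $1$. Hence $\lambda(J_m)\le\norm{w_m}^2$. If $w_m\ne0$, put $u_m=w_m/\norm{w_m}$, so that $\norm{w_m}^2=\ip{v}{u_m}^2\le u_m^\top\Sigma u_m$. The $u_m$ are orthonormal, so these terms sum to at most $\tr\Sigma$.

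(iii) Lemma~\ref{lem:walk}, applied to $V_J$ from $\frac12\mathbf1$, gives $4\Gamma\le\beta(V)\le rR^2$. A single longest row gives $4\Gamma\ge R^2$. Since $\norm{\chi-\frac12\mathbf1}^2=|J|/4$ on $\{0,1\}^J$, we also have $\lambda(J_m)\le4\Gamma/m$. Therefore
\[
  \beta(V)\le\sum_{m=1}^r\min\Bigl\{R^2,\frac{4\Gamma}m\Bigr\}
  \le\int_0^r\min\Bigl\{R^2,\frac{4\Gamma}t\Bigr\}\,dt
  =4\Gamma\Bigl(1+\ln\frac{rR^2}{4\Gamma}\Bigr).\qedhere
\]
\end{proof}

\paragraph{How to read the comparisons.}
For vectors of norm at most one, the Gram--Schmidt walk produces an unbiased signed sum with covariance at most $\Id$ \cite{hssz}. Running it from $x^0$ on the preconditioned rows $\Sigma^{-1/2}v_j$ gives expected penalty at most $\frac14\tr\Sigma$. Part~(ii) matches this deterministically for all $\Sigma$ at once. Larsen's algorithm has squared error $O(\Gamma\log n)$ for $\theta=\frac12\mathbf1$ and $\gfix=0$ \cite[Theorem~7]{larsen}. Part~(iii) allows every target and offset, has leading constant one, and replaces $n$ by $rR^2/(4\Gamma)$.

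\paragraph{A block separating all three guarantees.}
Let $V$ be block diagonal, with $n/b$ copies of the $b\times b$ triangular all-ones matrix. Then $r=n$ and $R^2=b$. Alternating decisions keep every output within $1/2$, and selecting the all-ones row of each block forces this error. Thus $\Gamma=n/4$, and part~(iii) gives $\beta(V)\le n(1+\ln b)$.

The triangular matrix has singular values $1/\bigl(2\sin\frac{(2j-1)\pi}{4b+2}\bigr)\ge b/(\pi j)$ for $1\le j\le b$ (see \cite{mnt}), so $\norm V_*\ge(n\ln b)/\pi$. For $\Sigma$ as in part~(ii), $V^\top=\Sigma^{1/2}A$ with columns of $A$ of norm at most one. Hence $\tr\Sigma\ge\norm V_*^2/n\ge(n\ln^2b)/\pi^2$. With $\ln b\approx\sqrt{\ln n}$, our penalty is $O(n\sqrt{\log n})$. The rank, Gram--Schmidt, and Larsen guarantees are all $\Omega(n\log n)$.

\paragraph{Why a different algorithm is needed.}
Choose planar unit vectors $u_1,\dots,u_n$, each orthogonal to the sum of its predecessors. Put $v_j=(u_j,e_j/\sqrt n)$, $\theta=\frac12\mathbf1$, and $\gfix=0$. These rows are independent, so the algorithm of \cite{sao} makes no null-space move. Every comparison in its completion is a tie, which it resolves downward, and its final error is $(n+1)/4$. On the other hand, $\lambda(J)=1/n$ whenever $|J|>2$. So $\beta(V)\le3$, and the walk has error at most $3/4$.

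\section{Rounding below the relaxation gap}\label{sec:below}

For $V=R\,\Id$, $\theta=\frac12\mathbf1$, and $\gfix=0$, the gap $\OPT-\cL_0$ equals $rR^2/4$. A smaller worst-case penalty therefore needs a better lower bound than $\cL_0$. We obtain one by branching, and show that the rounding can be improved whenever the branching fails to raise the bound.

Scale so that $R=1$. Fix an integer $k\ge1$ and set
\begin{equation}\label{eq:constants}
  \delta=10^{-3},\qquad \eta=10^{-16},\qquad N=k/\eta^2,\qquad N_0=k/\eta^4 .
\end{equation}
The three lemmas of this section assume $r\ge8kN_0$. We have not optimized the constants.

From any point $z$ of the cube we can run both the completion \eqref{eq:ce} and the walk with $\tau=1/2$. Call $z$ \emph{stalled} if both outputs have loss above $\cL_0+(r-k)/4$. This can be tested in polynomial time. If $z$ is stalled and $(J_m)$ is the chain of its walk, then
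\begin{align}
  \cL(z)+\Phi(z)&>\cL_0+r/4-k,\label{eq:stall-a}\\
  \cL(z)+\tfrac14\textstyle\sum_m\lambda(J_m)&>\cL_0+r/4-k.\label{eq:stall-b}
\end{align}
Our goal is to find a point that is not stalled, or to show that $\OPT>\cL_0+k$.

\subsection{Branching on classes of nearly parallel rows}

Fixing a single decision may achieve nothing, because a parallel row can take its place. We therefore branch on whole classes. For a row $i$ with $\norm{v_i}^2>1/2$, define
\[
  T_i=\{j:\norm{s_{ij}v_j-v_i}^2\le1/8\text{ for some }s_{ij}\in\{\pm1\}\},
  \qquad
  \ell_i(z)=\sum_{j\in T_i}s_{ij}z_j .
\]
The signs are unique, $i\in T_i$, and $\ell_i$ takes integer values at binary points.

\begin{lemma}[Branching]\label{lem:branch}
Suppose $x^0$ is stalled. In $2^{N_0}$ times polynomial time, one can either conclude that $\OPT>\cL_0+k$ or find $y\in[0,1]^n$ and a set $I$ of $N$ rows such that:
\begin{enumerate}
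\item[(a)] $(1-\delta^2)\Id\preceq G_I\preceq2\,\Id$, and the classes $T_i$, $i\in I$, are disjoint;
\item[(b)] $\ip{g^0}{v_i}=0$ for $i\in I$;
\item[(c)] $\cL(y)\le\cL_0+k$, and $\ell_i(y)$ is within $\eta^2$ of an integer for $i\in I$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:stall-b}, the chain of the walk from $x^0$ has $\sum_m\lambda(J_m)>r-4k$. In particular its length is at least $N_0$. Put $I_0=J_{N_0}$. By \eqref{eq:mono},
\[
  (r-N_0+1)\bigl(1-\lambda(I_0)\bigr)<4k,
  \qquad\text{so}\qquad
  \lambda(I_0)\ge1-8k/r\ge1-1/N_0 .
\]
Since $\tr G_{I_0}\le N_0$, the largest eigenvalue of $G_{I_0}$ is at most $2$. If two classes $T_i,T_{i'}$ with distinct $i,i'\in I_0$ met, then $\norm{v_i\pm v_{i'}}^2\le1/2$ for some sign. But this quantity is at least $2\lambda(I_0)$. Thus (a) holds for every subset of $I_0$. So does (b), by \eqref{eq:kkt}.

For each $i\in I_0$ impose either $\ell_i(z)\le\lfloor\ell_i(x^0)\rfloor$ or $\ell_i(z)\ge\lceil\ell_i(x^0)\rceil$. The resulting $2^{N_0}$ subpolytopes of the cube contain all binary points. Minimize $\cL$ over each nonempty one. If every minimum exceeds $\cL_0+k$, so does $\OPT$.

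Otherwise some minimizer $\hat x$ has loss at most $\cL_0+k$. By convexity, so does every point of the segment from $x^0$ to $\hat x$. Each $\ell_i$ is affine on this segment and takes an integer value on it. Moving away from that value in either direction, the first $\eta^2$ of each unit of change lies within $\eta^2$ of an integer. So $\ell_i$ is that close to an integer on at least an $\eta^2$ fraction of the segment. By averaging, some point $y$ works for at least $\eta^2N_0=N$ indices, and we let $I$ consist of $N$ of them. For each $i$ the suitable points form $O(n)$ closed intervals, so $y$ can be found among their endpoints.
\end{proof}

The selected classes are now cheap to round. If the point is still stalled afterwards, the other fractional rows must be close to an orthonormal basis of the whole row span.

\begin{lemma}[Clearing the classes]\label{lem:clear}
Given $y$ and $I$ as in Lemma~\ref{lem:branch}, one can find in polynomial time a point $x'$ whose fractional set $S$ has size at most $r$ and avoids every $T_i$, $i\in I$. If $x'$ is stalled, then
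\[
  \cL(x')\le\cL_0+5k
  \qquad\text{and}\qquad
  \norm{F_S-\Id}_*\le48k .
\]
\end{lemma}
\begin{proof}
Suppose some $h\ne0$, supported on the fractional coordinates, has $V^\top h=0$ and $\ell_i(h)=0$ for all $i\in I$. Move along it until a coordinate is fixed, and repeat while possible. At the end, let $S$ be the set of fractional coordinates outside the classes. Let $f_i$ count those in $T_i$, and put $q=\sum_{i\in I}\max\{f_i-1,0\}$. The directions supported on fractional coordinates that preserve every $\ell_i$ form a space of dimension $|S|+q$. The map $V^\top$ is injective on this space, so $|S|+q\le r$.

While a class $T_i$ has two fractional coordinates $j,j'$, move along $h=s_{ij}e_j-s_{ij'}e_{j'}$ to the endpoint with smaller loss. This preserves $\ell_i$ and fixes a coordinate. We have $\norm{V^\top h}^2\le1/2$, and $a+b\le1$ in Lemma~\ref{lem:chord}, so the move costs at most $1/8$. There are at most $q$ such moves.

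Each class now has at most one fractional coordinate, which lies within $\eta^2$ of $0$ or $1$. Rounding these by Lemma~\ref{lem:chord} costs at most $\eta^2N=k$ in total. The resulting point $x'$ has fractional set $S$, and
\[
  \cL(x')\le\cL_0+2k+q/8,\qquad \Phi(x')\le(r-q)/4 .
\]

If $x'$ is stalled, \eqref{eq:stall-a} gives $q/8<3k$, and hence $\cL(x')\le\cL_0+5k$. Let $\xi_1,\dots,\xi_r$ be the eigenvalues of $F_S$. By \eqref{eq:stall-b} and Proposition~\ref{prop:compare}(i) for $V_S$, we have $\sum_m\min\{\xi_m,1\}>r-24k$. So the eigenvalues below one fall short of one by less than $24k$ in total. Since $\tr F_S\le r$, the total excess of the others is no larger. Thus $\sum_m|\xi_m-1|\le48k$.
\end{proof}

\subsection{A gain from oblique rows}

The rows in $S$ can nearly reproduce most rows in $I$, yet none of them is nearly parallel to a row in $I$. Reopening a decision in $I$ lets us push several coordinates of $S$ away from $1/2$ while changing the product only slightly.

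\begin{lemma}[Oblique moves]\label{lem:oblique}
If the point $x'$ of Lemma~\ref{lem:clear} is stalled, then a point that is not stalled can be found in polynomial time.
\end{lemma}
\begin{proof}
\emph{Reopening.} Obtain $z'$ from $x'$ by moving each coordinate in $I$ a distance $\eta$ into the cube. The change $d=V^\top(z'-x')$ satisfies $\norm d^2\le2\eta^2N=2k$ and $\ip{g^0}d=0$, by Lemma~\ref{lem:branch}(a,b). Also $\norm{V^\top(x'-x^0)}^2\le5k$ by \eqref{eq:kkt}. Hence
\[
  \cL(z')\le\cL_0+5k+2\sqrt{10}\,k+2k\le\cL_0+14k .
\]
Starting from $z'$, we fix the coordinates of $I$ one at a time. Each move changes only that coordinate and coordinates in $S$, and does not increase
\[
  \Psi=\cL+\tfrac{15}{16}\Phi_S-\tfrac1{32}\Phi_I .
\]
We show that another move is possible whenever the current point is stalled. There can be at most $N$ moves, so this proves the lemma.

\emph{The state at a stalled point.} Let $z$ be the current point, with $m$ coordinates of $I$ still open. Put $\phi=\eta(1-\eta)$, so that $\Phi_I(z)=\phi m$, and put
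\[
  W=r/4-\Phi_S(z)\ \ge\ \sum_{j\in S}(z_j-\tfrac12)^2 .
\]
We have $\Psi(z)\le\Psi(z')\le\cL_0+14k+\frac{15}{16}\cdot\frac r4-\frac1{32}\phi N$. Substituting $\cL+\Phi=\Psi+\frac1{16}\Phi_S+\frac{33}{32}\Phi_I$ into \eqref{eq:stall-a} yields
\[
  \frac W{16}+\frac\phi{32}(N-33m)<15k .
\]
Since $W\ge0$, $m\le N$, and $k/(2\eta)\le\phi N\le k/\eta$, it follows that
\begin{equation}\label{eq:state}
  m>N/66\qquad\text{and}\qquad W\le32k/\eta .
\end{equation}

\emph{Choosing a row.} Let $B=\{j\in S:|z_j-\frac12|\le\delta\}$. Then $|S\setminus B|\le W/\delta^2$, so
\[
  \norm{F_B-\Id}_*\le48k+|S\setminus B|\le\frac{33k}{\eta\delta^2}.
\]
Put $Z=(\Id-F_B)(\Id+F_B)^{-1}$. For $\xi\ge0$ we have $\bigl(\frac{1-\xi}{1+\xi}\bigr)^2\le|1-\xi|$, so $\tr Z^2\le\norm{F_B-\Id}_*$. Since $F_I\preceq2\,\Id$,
\[
  \sum_{i\in I}\norm{Zv_i}^2=\tr(Z^2F_I)\le\frac{66k}{\eta\delta^2}.
\]
By \eqref{eq:state}, some open $i\in I$ has $\norm{Zv_i}^2\le66^2\eta/\delta^2\le\delta^2$. Write $w=Zv_i$, so that $F_B(v_i+w)=v_i-w$. For $j\in B$ set $a_j=\ip{v_i+w}{v_j}$. Then
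\begin{equation}\label{eq:coeff}
  \sum_{j\in B}a_jv_j=v_i-w,\qquad
  \sum_{j\in B}a_j^2=\norm{v_i}^2-\norm w^2\in[1-2\delta^2,1],\qquad
  |a_j|\le\tfrac{15}{16}+\delta .
\end{equation}
The last bound holds because $j\notin T_i$ implies $|\ip{v_i}{v_j}|<15/16$.

\emph{The move.} Let $c_j$ be $a_j$ clipped to $[-\frac12+\delta,\frac12-\delta]$, and put $h=e_i-\sum_{j\in B}c_je_j$. By \eqref{eq:coeff}, $|c_j|\ge|a_j|/2$, so $\sum_jc_j^2\ge(1-2\delta^2)/4$.

At most four entries are clipped. If at most one is, then $\sum_j|a_j-c_j|\le\frac7{16}+2\delta$. If $l\in\{2,3,4\}$ are, Cauchy--Schwarz bounds this sum by $\sqrt l-l/2+l\delta<\frac7{16}$. Therefore
\[
  \norm{V^\top h}=\Bigl\lVert w+\sum_{j\in B}(a_j-c_j)v_j\Bigr\rVert\le\tfrac7{16}+3\delta ,
\]
and the curvature of $\Psi$ along $h$ is at most
\[
  \bigl(\tfrac7{16}+3\delta\bigr)^2-\tfrac{15}{64}(1-2\delta^2)+\tfrac1{32}
  <0.195-0.234+0.032<0 .
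\]
The two points $z+th$ with $z_i+t\in\{0,1\}$ have $|t|\le1$. Both lie in the cube, by the definitions of $B$ and $c_j$. By Lemma~\ref{lem:chord}, one of them does not increase $\Psi$.
\end{proof}

\subsection{A smaller worst-case penalty}

Either outcome of the branching now saves at least $k/4$.

\begin{theorem}[Approximation below the gap]\label{thm:below}
There is an absolute constant $C_0$ such that, for every integer $k\ge1$ and every instance with $r\ge C_0k^2$, a deterministic algorithm returns $\chi\in\{0,1\}^n$ with
\[
  \cL(\chi)\le\OPT+\tfrac14(r-k)R^2
\]
in $2^{O(k)}$ times polynomial time.
\end{theorem}
\begin{proof}
Take $C_0=8/\eta^4$ and $R=1$. From a point that is not stalled we obtain loss at most $\cL_0+(r-k)/4$, which suffices. So suppose $x^0$ is stalled, and apply Lemma~\ref{lem:branch}. If $\OPT>\cL_0+k$, Theorem~\ref{thm:main} gives loss at most $\cL_0+r/4<\OPT+r/4-k$. Otherwise Lemmas~\ref{lem:clear} and~\ref{lem:oblique} produce a point that is not stalled.
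\end{proof}

\begin{corollary}[Polynomial time at every rank]\label{cor:log}
For every fixed $C\ge2$, a deterministic polynomial-time algorithm achieves, on all instances,
\[
  \cL(\chi)\le\OPT+\tfrac14R^2\max\{r-C\log_2(2r),\ 1/C\}.
\]
\end{corollary}
\begin{proof}
Put $k=\lceil C\log_2(2r)\rceil$. If $r\ge C_0k^2$, apply Theorem~\ref{thm:below}. Otherwise $r$ is bounded in terms of $C$, and the fixed-rank dynamic program of Appendix~\ref{app:details} reaches $\OPT+R^2/(4C)$ in polynomial time.
\end{proof}

The enumeration scheme in \cite[Corollary~3.5]{sao} has penalty $\varepsilon\norm V_F^2/12$ and a running-time factor $2^{\lceil3r/\varepsilon\rceil}$. For rows of equal norm, that penalty falls below $rR^2/4$ only when the factor exceeds $2^n$.

\section{Static reusable rounding}\label{sec:static}

The walk also applies to weights that are rounded once for a distribution of inputs. A column of weight errors $e$ then costs $e^\top Me$, where $M$ is the input second moment, or the covariance if the bias is recalibrated \cite[Section~4]{sao}. Such a matrix often has full rank, and \eqref{eq:source} then makes no use of its spectral decay.

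Let $\lambda_m(M)$ and $M_{(m)}$ be the $m$th largest eigenvalue and diagonal entry of $M$. Split $M=M_{\le s}+M_{>s}$ after its $s$ leading eigenvalues, and let $\rho_s$ be the largest diagonal entry of $M_{\le s}$.

\begin{corollary}[Unconditional head--tail bound]\label{cor:static}
Let $M\succeq0$ and $e=\Delta(\chi-\theta)$ for a common grid step $\Delta$. The walk from $\theta$ returns a single $\chi$ such that, for every $s$,
\[
  e^\top Me
  \le\frac{\Delta^2}4\sum_m\min\{\lambda_m(M),M_{(m)}\}+\tau
  \le\frac{\Delta^2}4\,s\rho_s+\frac{\Delta^2}2\tr M_{>s}+\tau .
\]
\end{corollary}
\begin{proof}
The walk uses only the Gram matrix, here $\Delta^2M$, and values of the loss. Lemma~\ref{lem:walk} and Proposition~\ref{prop:compare}(i) give the first inequality. The terms with $m>s$ sum to at most $\tr M_{>s}$. Any $s$ diagonal entries of $M$ sum to at most $s\rho_s+\tr M_{>s}$.
\end{proof}

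The estimate in \cite[Remark~A.2]{sao} has head term $10\Delta^2s\rho_s$, holds in expectation, and assumes a bound on the error second moment in the tail eigenspace.

\section{Complexity of additive approximation}\label{sec:hard}

The saving in Section~\ref{sec:below} cannot be raised to a constant fraction of the penalty. We build blocks in which almost every row costs its full share unless the signs encode a solution of a hard constraint problem.

An instance of \textsc{Label Cover} is a bipartite graph $(A,B,E)$ with a map $\pi_{ab}:[L]\to[L]$ on each edge. All vertices of $B$ have the same positive degree. A labeling $\alpha:A\cup B\to[L]$ satisfies the edge $ab$ if $\pi_{ab}(\alpha(a))=\alpha(b)$. We use the following consequence of the PCP and parallel repetition theorems \cite{almss,raz}. For each $\gamma>0$ there is a constant $L$ for which it is NP-hard to distinguish fully satisfiable instances from those where no labeling satisfies more than a $\gamma$ fraction of the edges.

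\begin{theorem}[The coefficient $1/4$ is optimal]\label{thm:hard}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish
\[
  \OPT=0\qquad\text{from}\qquad\OPT\ge\tfrac14(1-\varepsilon)\,nR^2,
\]
even when $\theta=\frac12\mathbf1$ and $\gfix=0$.
\end{theorem}
\begin{proof}
\emph{Construction.} Fix a rational $\gamma\in(0,\varepsilon/9]$ and an instance as above. Let $\Omega=(A\cup B)\times\{\pm1\}^L$. For $f\in\R^\Omega$ and a vertex $u$, define $\hat f_u(i)=\E_x[f(u,x)x_i]$, with $x$ uniform on $\{\pm1\}^L$. Let $P$ be the rational matrix for which $Pf$ lists the residuals
\begin{align}
  f(u,x)-\sum_i\hat f_u(i)x_i,&\qquad (u,x)\in\Omega,\label{eq:linear}\\
  \hat f_b(j)-\sum_{i:\,\pi_{ab}(i)=j}\hat f_a(i),&\qquad ab\in E,\ j\in[L].\label{eq:project}
\end{align}
Choose a polynomially bounded integer $t\ge\max\{|\Omega|,\norm P_F\}/\gamma$. Give each $(u,x)\in\Omega$ a group of variables, of size $t^5$ if $u\in A$ and $t^6$ if $u\in B$. Let $n$ count all variables and $n_B$ those on the $B$ side. The choice of $t$ gives
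\[
  n\le(1+\gamma)n_B\qquad\text{and}\qquad n\le|\Omega|t^6\le\gamma^2t^8 .
\]

For $s\in\R^n$, let $f\in\R^\Omega$ be its vector of group means. Define $V$ by letting $V^\top s$ consist of two parts: the deviation of each $B$-side variable from its group mean, and the vector $t^4Pf$. A standard basis vector contributes squared norm at most $1$ to the first part and at most $t^8\norm P_F^2/t^{10}$ to the second. So $R^2\le1+\gamma^2$. For a sign vector $s=2\chi-\mathbf1$,
\begin{equation}\label{eq:hardloss}
  4\cL(\chi)=n_B\bigl(1-\E_{b,x}f(b,x)^2\bigr)+t^8\norm{Pf}^2,
\end{equation}
where $b$ is uniform on $B$.

\emph{Completeness.} If $\alpha$ satisfies every edge, give all variables of group $(u,x)$ the sign $x_{\alpha(u)}$. Then $f^2=1$ and $\hat f_u$ is the indicator of $\alpha(u)$. All residuals vanish, so the loss is zero.

\emph{Soundness.} Suppose no labeling satisfies more than a $\gamma$ fraction of the edges, and fix any $\chi$. If some residual exceeds $\gamma$ in absolute value, then $4\cL(\chi)\ge\gamma^2t^8\ge n$.

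Assume instead that none does. Evaluating \eqref{eq:linear} at the sign pattern of $\hat f_u$ and using $|f|\le1$ gives $\norm{\hat f_u}_1\le1+\gamma$. Label each $b$ by an index maximizing $|\hat f_b|$. Label each $a$ at random, choosing $i$ with probability at least $|\hat f_a(i)|/(1+\gamma)$. By \eqref{eq:project} and the triangle inequality, edge $ab$ is satisfied with probability at least $(\norm{\hat f_b}_\infty-\gamma)/(1+\gamma)$. Averaging over edges gives $\E_b\norm{\hat f_b}_\infty\le\gamma(1+\gamma)+\gamma\le3\gamma$.

As a function of $x$, the residual \eqref{eq:linear} is orthogonal to every linear function. Hence
\[
  \E_{b,x}f(b,x)^2\le\E_b\norm{\hat f_b}^2+\gamma^2
  \le(1+\gamma)\,\E_b\norm{\hat f_b}_\infty+\gamma^2\le7\gamma .
\]
By \eqref{eq:hardloss}, in both cases
\[
  4\cL(\chi)\ge\frac{1-7\gamma}{1+\gamma}\,n\ge(1-9\gamma)\,nR^2\ge(1-\varepsilon)\,nR^2.\qedhere
\]
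\end{proof}

\paragraph{Consequences for additive certificates.}
Each of $\beta(V)$, $rR^2$, and $\norm V_F^2$ is at most $nR^2$. A polynomial-time algorithm whose penalty is $c$ times one of them, for a fixed $c<1/4$, would distinguish the two cases. This remains true if its guarantee also multiplies $\OPT$ by an arbitrary factor. Taking $M=VV^\top$ gives the same barrier for static rounding.

\section{Related work}\label{sec:related}

The closest results bound the Euclidean error of a rounding by a quantity attached to the block. Table~\ref{tab:related} lists them in a common normalization.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Method & Additive penalty & Form of guarantee\\
\midrule
Null-space reduction \cite{sao} & $rR^2/4$ & Deterministic\\
Gram--Schmidt walk \cite{bdgl,hssz} & $\min_\Sigma\tr\Sigma/4$ & In expectation\\
Eigenvector partial coloring \cite{larsen} & $O(\Gamma\log n)$ & For $\theta=\frac12\mathbf1$, $\gfix=0$\\
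Theorem~\ref{thm:main} & $\beta(V)/4$, at most each entry above & Deterministic\\
Corollary~\ref{cor:log} & $(r-C\log_2(2r))R^2/4$ for large $r$ & Deterministic\\
\bottomrule
\end{tabular}
\caption{Polynomial-time guarantees for squared product error, omitting numerical tolerances. The minimum ranges over the matrices $\Sigma$ of Proposition~\ref{prop:compare}(ii).}
\label{tab:related}
\end{table}

\paragraph{Walking in small eigenspaces.}
Larsen \cite{larsen} is the nearest predecessor of Section~\ref{sec:walk}. His algorithm moves orthogonally to the leading eigenvectors of the live Gram matrix. It pays a constant times $\Gamma$ whenever the number of live coordinates halves. Our endpoint rule gives a charge for each coordinate instead, which produces the sharp coefficient. The orthogonality argument in Proposition~\ref{prop:compare}(ii) follows the analysis of the Gram--Schmidt walk \cite{bdgl,hssz}. DiscQuant \cite{discquant} uses spectral decay to control generalization from sampled gradients. The recent solutions of the Koml\'os problem \cite{gfl1,gfl2} concern the maximum norm. Applied in the eigenbasis of $\Sigma$ and summed over coordinates, they give a constant multiple of the Gram--Schmidt penalty.

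\paragraph{Penalizing fractional values.}
The concave penalty $\Phi$ is classical in binary programming \cite{raghavachari}, as is shifting a quadratic form by its least eigenvalue \cite{hammer}. Path-following methods \cite{zbv} and AdaRound \cite{adaround} gradually push a relaxed solution toward a vertex by related penalties. Lemma~\ref{lem:walk} supplies a schedule for the weight with a proved additive bound.

\paragraph{Going below the dimension bound.}
As a bound on the relaxation gap, $rR^2/4$ is a case of the Shapley--Folkman--Starr theorem \cite{starr}. For $n$ unit vectors in $\R^d$ with $n\not\equiv d\pmod2$, Hollom and Sorkin \cite{hollom} show that some signed sum has squared norm bounded below $d$ by a positive margin. Zhao and Li \cite{zhao} prove the sharp value $d-1$. The distinction between nearly orthogonal, nearly parallel, and oblique vectors already appears in \cite{hollom}. Those are existence results under a parity hypothesis, while Theorem~\ref{thm:below} is an algorithm measured against $\OPT$. Parameterizing by the distance from a guaranteed value is due to Mahajan and Raman \cite{mahajan}.

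\paragraph{Hardness of balancing.}
Charikar, Newman, and Nikolov \cite{cnn} and Zhang \cite{zhang} separate zero discrepancy from some constant fraction of the generic upper bound. Theorem~\ref{thm:hard} raises that fraction to $1-\varepsilon$ in the Euclidean norm. Zhang also uses deviations from a group mean as output coordinates. Decoding labels from the linear Fourier coefficients of long codes is standard in the hardness of quadratic optimization \cite{abhks,grsw,brs}. We add replication, which enforces the linear constraints at a negligible cost in row norm.

\section{Limitations and open problems}\label{sec:open}

Our results concern error guarantees, and we report no experiments. The walk solves up to $n$ eigenvalue problems for each rounded row, so it costs much more than the product itself. As in \cite{sao}, its output depends on the block. We do not claim that $\beta(V)$ can be computed efficiently, although each run certifies its own cost through \eqref{eq:abel}. The constants in \eqref{eq:constants} make Theorem~\ref{thm:below} a complexity statement only.

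\begin{openproblem}[The second-order term]
How large a saving $k(r)$ in the penalty $(r-k(r))R^2/4$ is possible in polynomial time? Every multiple of $\log r$ is attainable, and no fixed positive multiple of $r$ is unless $\mathrm P=\mathrm{NP}$.
\end{openproblem}

\begin{openproblem}[The hereditary factor]
Is there a polynomial-time algorithm with penalty $O(\Gamma(V))$? The bound in Proposition~\ref{prop:compare}(iii) still has a factor of order $\log r$ in the worst case.
\end{openproblem}

\section{Conclusion}

A rounding decision need only pay for the cheapest direction available when it is fixed. This gives one deterministic certificate that covers the rank, spectral, and hereditary bounds. Where it saves little, the block contains nearly orthonormal rows, and branching recovers a further lower-order saving. Unless $\mathrm P=\mathrm{NP}$, the leading coefficient $1/4$ is the best that polynomial time allows.

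\appendix
\section{Algorithmic details}\label{app:details}

\paragraph{Rational directions.}
For rational $\mu$, symmetric Gaussian elimination either shows that $G_S-\mu\Id$ is positive definite or returns a rational $h\ne0$ with $h^\top G_Sh\le\mu\norm h^2$. At step $t$ of the walk, first try $\mu=0$. If no vector is returned, bisect $[0,R^2]$ to obtain such a pair $(\mu,h)$ with $\mu\le\min\{R^2,\lambda(S_t)+\tau/n\}$. Use this $h$ with the weight $\mu_t=\max\{\mu_{t-1},\mu\}$.

The curvature of $\cL+\mu_t\Phi$ along $h$ is nonpositive and the weights are nondecreasing, so \eqref{eq:abel} still holds. By \eqref{eq:mono}, $\mu_t\le\lambda(S_t)+\tau/n$, which adds at most $\tau$ to Lemma~\ref{lem:walk}. Also $\mu_t\le R^2$, and $\mu_t=0$ while $|S_t|>r$. The right side of \eqref{eq:abel} is therefore at most $rR^2/4$.

\paragraph{Bit lengths.}
Each direction in the walk and in Lemmas~\ref{lem:clear} and~\ref{lem:oblique} is computed from $V$, $\tau$, and sets of indices. It can therefore be scaled to an integer vector $h$ of polynomial length, independently of the current point. A move that fixes coordinate $j$ multiplies the common denominator of the point by at most $|h_j|$. There are polynomially many moves, so all points have polynomial length. The normalization in Section~\ref{sec:below} amounts to dividing inner products by the rational number $R^2$.

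\paragraph{Fixed rank.}
The following standard dynamic program reaches $\OPT+\varepsilon R^2$, for $\varepsilon\in(0,1)$, in $(2n/\varepsilon)^{O(r)}$ times polynomial time. Take $R=1$ and orthonormal coordinates on the row span. Approximate each $v_j$ within $\varepsilon/(2n^2)$ by a point $\tilde v_j$ of the grid of mesh $\varepsilon/(2n^3)$; this needs the coordinates only to finite precision. Process the rows in order. For each attainable partial sum $\sum_j\chi_j\tilde v_j$, keep a pattern minimizing $\sum_j\chi_j\ip{\gfix}{v_j}$. There are $(2n/\varepsilon)^{O(r)}$ states.

Let $\chi$ be the pattern kept in the final state of an optimum $\chi^*$. Then $\norm{V^\top(\chi-\chi^*)}\le\varepsilon/(2n)$. Since $\norm{V^\top(z-\theta)}\le n$ on the cube, the values of $\norm{V^\top(z-\theta)}^2$ at $\chi$ and $\chi^*$ differ by at most $\varepsilon$. The term of $\cL$ that is linear in $\gfix$ is no larger at $\chi$. Hence the best stored pattern has loss at most $\OPT+\varepsilon$.

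\end{document}
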